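# Variable selection and the oracle property for the partially linear single-index varying-coefficient model with many nonzero coefficient functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially linear single-index varying-coefficient model when the number $q$ of coefficient functions grows with the sample size $n$ and all of them may be nonzero. The index and linear parts are sparse, with $p$ and $d$ candidate covariates. Put $N=n^2/(n+q)$. Under a condition on the conditional covariance of the design, we estimate and select the parametric components at the rate $\sqrt{\log(p+d)/N}$. Consistent selection is therefore possible for $q$ up to $o(n^2)$. When $q=o(n)$, a one-step estimator has the normal limit previously known for fixed dimensions. Lower bounds show that the rate for the index and both ranges of $q$ are sharp, and that the covariance condition cannot be dropped.

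**Keywords:** Single-index varying-coefficient model; Variable selection; Oracle property; Dense coefficients; Minimax rate.

## 1 Introduction

We observe independent and identically distributed data from the model
$$Y_i=\theta_0^\top U_i+g_0(\beta_0^\top X_i)^\top Z_i+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
Here $U_i\in\mathbb R^d$, $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$, and $g_0=(g_{01},\dots,g_{0q})^\top$ is unknown. The error is independent of the covariates, with mean zero and variance $\sigma^2$. The vector $\beta_0$ has unit length and a positive first component.

For $Z=1$, (1.1) is the partially linear single-index model of Carroll et al. (1997). For $\theta_0=0$, it is the model of Xia and Li (1999). Estimation in the full model was studied by Feng and Xue (2015) and Xue (2023).

Variable selection in (1.1) was treated by Han, Xue and Xie (2024), who combined splines with the SCAD penalty of Fan and Li (2001). For fixed $p,d,q$ and $r$ times differentiable functions, they showed that a local minimizer converges at the rate $n^{-r/(2r+1)}$. It is sparse when the tuning parameters are of larger order than this rate, and its nonzero parametric components are asymptotically normal.

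High-dimensional theory exists for related sparse models. See Radchenko (2015) and Xu et al. (2026) for one link function, Wei, Huang and Li (2011) and Klopp and Pensky (2015) for a known index, and Na et al. (2019) for several indices and a known design score. Ng, Jiang and Wong (2020) proposed a penalized method for (1.1) with large $q$ and sparse $g_0$.

Sparsity of $g_0$ is not always plausible. In studies of gene–environment interaction, one environmental score $\beta_0^\top X$ may modify the small effects of very many markers. Kerin and Marchini (2020) fitted such a model with linear coefficient functions. We know of no theory that determines how large $q$ can be in this situation.

In this paper we determine it, assuming only that $g_0$ and its derivatives have bounded Euclidean norm. A fixed number of components of $Z$ may depend on $(X,U)$ in a general way. The remaining components have a linear conditional mean and a constant, unknown conditional covariance. For fixed $p$ and $d$, the best uniform conclusions about the index are as follows.

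| Range of $q$ | Conclusion |
|---|---|
| $q=o(n)$ | Consistent selection and the normal limit of Han, Xue and Xie (2024) |
| $q\asymp n$ | Consistent selection and rate $n^{-1/2}$, but that limit is unattainable |
| $n\ll q\ll n^2$ | Consistent selection and rate $\sqrt q/n$ |
| $q\gtrsim n^2$ | Neither consistent estimation nor consistent selection |

The theorems also allow $p$ and $d$ to grow, provided that $\log(p+d)=o(N)$.

Several ingredients come from earlier work. The order $\sqrt q/n$ is known for quadratic functionals in dense linear regression, where an unknown design covariance is a serious obstacle; see Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018). A similar threshold occurs with many weak instruments (Chao and Swanson, 2005). We use a noisy fit from one subsample as an instrument in another, as Angrist and Krueger (1995) did. Our pairwise comparisons follow Birgé (2006) and Lugosi and Mendelson (2020). The one-step update uses Le Cam's discretization and the sample splitting of Schick (1986).

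Section 2 defines the estimators and states their properties. Section 3 summarizes the algorithm, and Section 4 gives the lower bounds. The conditions and proofs are in the Appendix.

## 2 Variable selection via pairwise comparisons

As in Han, Xue and Xie (2024), write $\beta(\phi)=(\sqrt{1-\|\phi\|^2},\phi^\top)^\top$, with Jacobian $J_\phi$. For fixed $\bar s\ge1$ and $L\ge2$, the parameter $\alpha=(\phi^\top,\theta^\top)^\top$ ranges over
$$\Theta=\{\alpha:\ \|\alpha\|_0\le\bar s,\ \|\phi\|\le1-1/L,\ \|\theta\|\le L\}.$$
We assume $\max_l|X_l|\le L$, so every candidate index lies in $\mathcal U=[-L\sqrt{\bar s+1},L\sqrt{\bar s+1}]$. Put
$$T=\beta_0^\top X,\qquad N=\frac{n^2}{n+q},\qquad \ell=\log(p+d+1),\qquad \rho_n=(q/n)^{r/(2r+1)}.$$

Split $Z$ into known blocks $A$ and $B$, where $A$ has fixed dimension $q_0$, and split $g_0$ accordingly into $g_A$ and $g_B$. Either block may be empty. With $H=(X,U,A)$, the design condition is
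$$E(B\mid H)=MA,\qquad \operatorname{Cov}(B\mid H)=\Gamma,\tag{2.1}$$
where $M$ and $\Gamma$ are unknown constant matrices. It holds, for example, if $B$ is independent of $H$ and $A$ contains an intercept. For fixed $q$ it is no restriction, because we may take $A=Z$.

On a subsample $D$, let $\langle f,f'\rangle_D=|D|^{-1}\sum_{i\in D}f_if_i'$, with norm $\|\cdot\|_D$. Let $P$ be the least-squares projection on $A$ within $D$, and set $\hat\xi=(I-P)B$. Given an index $t$ and a partition of $\mathcal U$ into equal cells, group the observations by the cell containing $t_i$. Let $Q_A$ give the residuals from separate regressions on $A$ in these groups, and let $Q_1$ subtract the group means. All these operators act componentwise on vectors.

**The initial estimator.** Let $G$ be the smallest odd integer that is at least $\max(\ell,8\bar s)$. Take disjoint subsamples $D_0$ of size $\lfloor n/2\rfloor$ and $D_1,\dots,D_G$ of size $m=\lfloor n/(2G)\rfloor$. Let $b_1,\dots,b_{K_0}$ be the cubic B-splines with equally spaced knots on $\mathcal U$, where $K_0$ is a large constant. Define
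$$\hat\gamma_k(\phi)=\langle b_k(\beta(\phi)^\top X)Y,\hat\xi\rangle_{D_0}.$$
These vectors need not be consistent for anything. They serve only as instruments.

For distinct $\alpha,\alpha'\in\Theta$, put
$$t=\beta(\phi)^\top X,\quad t'=\beta(\phi')^\top X,\quad\delta=\|\alpha'-\alpha\|,\quad z_k=\frac{b_k(t')-b_k(t)}{\delta},\quad R=Y-\theta^\top U.$$
On $D_j$, form $Q_A$ and $Q_1$ from $t$ with $\lceil\sqrt m\rceil$ cells. Let $S_j(\alpha,\alpha')$ be the largest absolute value, over $k,k'\le K_0$ and $l\le q_0$, of
$$\langle Q_A\{(\theta'-\theta)^\top U/\delta\},R\rangle_{D_j},\quad
\langle Q_A(z_kA_l),R\rangle_{D_j},\quad
\langle (Q_1z_k)\,\hat\gamma_{k'}(\phi')^\top\hat\xi,R\rangle_{D_j}.\tag{2.2}$$
This is the evidence against $\alpha$ supplied by $\alpha'$. We say that $\alpha'$ *defeats* $\alpha$ if $S_j(\alpha,\alpha')\ge S_j(\alpha',\alpha)$ for a majority of $j$.

On the grid $\Theta_n=\Theta\cap N^{-1/2}\mathbb Z^{p-1+d}$, let $\tilde\alpha$ minimize
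$$\max\{\|\alpha'-\alpha\|:\ \alpha'\in\Theta_n\text{ defeats }\alpha\},\tag{2.3}$$
where $\max\emptyset=0$. Put $\tilde\beta=\beta(\tilde\phi)$. All results below hold along arbitrary sequences of models that satisfy the stated conditions.

**Theorem 1.** *Assume (C1)–(C5) of the Appendix and $\ell=o(N)$. If $K_0$ is a sufficiently large constant, then*
$$\|\tilde\beta-\beta_0\|+\|\tilde\theta-\theta_0\|=O_p\left(\sqrt{\ell\Big(\frac1n+\frac q{n^2}\Big)}\right).$$

**Selection.** Let $\hat{\mathcal S}=\{j:|\tilde\alpha_j|>\lambda_1\}$. This is the support obtained by applying the SCAD thresholding rule to $\tilde\alpha$. Let $\check\alpha$ be the estimator (2.3) recomputed with $Z$, $X_1$ and only the selected components of $X$ and $U$.

When $q=o(n)$, we also estimate $g_0$. Let $\mathcal G$ be the set of $\mathbb R^q$-valued splines of degree $r+1$ on $K=\lceil(n/q)^{1/(2r+1)}\rceil$ equal knot intervals that satisfy $\sup_u\|g^{(j)}(u)\|\le L_1$ for $j=0,1,2$. Here $L_1$ is a large constant. Split the sample into halves $D^1,D^2$, and let $\hat g^{(j)}$ minimize
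$$\|Y-\check\theta^\top U-g(\check t)^\top Z\|_{D^j}\quad\text{over }g\in\mathcal G,\qquad \check t=\beta(\check\phi)^\top X.\tag{2.4}$$
The $k$th function is retained if $\|\hat g_k^{(1)}(\check t)\|_{D^2}>\lambda_2$. Write $\|g\|_T^2=E\|g(T)\|^2$.

**Theorem 2.** *Assume the conditions of Theorem 1 and $\lambda_1\sqrt{N/\ell}\to\infty$. Suppose every nonzero component of $\alpha_0$ has absolute value at least $2\lambda_1$.*

(i) *$P\{\hat{\mathcal S}=\operatorname{supp}(\alpha_0)\}\to1$ and $\|\check\alpha-\alpha_0\|=O_p(n^{-1/2}+\sqrt q/n)$.*

(ii) *If also $q=o(n)$, then $\|\hat g^{(j)}-g_0\|_T=O_p(\rho_n)$ for $j=1,2$.*

(iii) *If moreover $\lambda_2/\rho_n\to\infty$, then with probability tending to one every zero function is removed and every function with $\|g_{0k}\|_T\ge2\lambda_2$ is retained.*

**The one-step estimator.** Keep $X_1$ and the selected components of $X$ and $U$. Delete from $A$, and from $\hat g^{(1)}$ and $\hat g^{(2)}$, the components of $A$ that were not retained. Keep all of $B$.

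On each half of the sample, let $\hat g$ be the fit from the other half. Form $Q_A$ and $Q_1$ from $\check t$ with $\lceil1/h_n\rceil$ cells, where $h_n=n^{-1/2}\log(n/q)$. Put
$$\mathbf x=\binom{J_{\check\phi}^\top X}{0},\qquad \mathbf u=\binom0U,\qquad \hat w=\dot{\hat g}_B(\check t)^\top\hat\xi,$$
$$\psi=Q_A\big[\mathbf u+\{\dot{\hat g}(\check t)^\top Z-\hat w\}\mathbf x\big]+\hat w\,Q_1\mathbf x .$$
With $\hat\Sigma=n^{-1}\sum_i\psi_i\psi_i^\top$, update the selected coordinates by
$$\hat\alpha=\check\alpha+\hat\Sigma^{-1}\frac1n\sum_{i=1}^n\psi_i\{Y_i-\check\theta^\top U_i-\hat g(\check t_i)^\top Z_i\},\qquad\hat\beta=\beta(\hat\phi).\tag{2.5}$$
If (2.5) is undefined, keep $\check\alpha$.

A star denotes restriction to the components with nonzero true coefficients. Let
$$W=\binom{\dot g_0(T)^\top Z\;J_{\phi_0^*}^\top X^*}{U^*},\qquad
\psi_0=W-E(WZ^{*\top}\mid T)\,E(Z^*Z^{*\top}\mid T)^{-1}Z^*.$$
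Then $\Sigma_n=E\psi_0\psi_0^\top$ is the matrix in Theorem 3 of Han, Xue and Xie (2024). Let $\Sigma$ and $\tilde J$ be the limits of $\Sigma_n$ and $\operatorname{diag}(J_{\phi_0^*},I)$.

**Theorem 3.** *Assume (C6), $q=o(n)$ and the other conditions of Theorem 2(iii). For each component $k$ of $A$, suppose that either $\|g_{0k}\|_T\ge2\lambda_2$, or both $g_{0k}$ and the $k$th column of $M$ vanish. Then $\hat\Sigma\to\Sigma$ in probability and*
$$\sqrt n\binom{\hat\beta^*-\beta_0^*}{\hat\theta^*-\theta_0^*}\xrightarrow{\ \mathcal L\ }N\big(0,\sigma^2\tilde J\Sigma^{-1}\tilde J^\top\big).$$

**Remark 1.** For fixed dimensions and $A=Z$, Theorems 1–3 give the three conclusions of Han, Xue and Xie (2024), with the parametric selection level lowered from $n^{-r/(2r+1)}$ to $n^{-1/2}$. For growing $q$, Theorem 3 needs neither sparsity nor a minimum signal in $g_B$, and $\hat g$ may converge arbitrarily slowly. The customary requirement $\rho_n=o(n^{-1/4})$ would allow only $q=o(n^{1/2-1/(4r)})$.

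## 3 Algorithm

**Step 1.** Compute the vectors $\hat\gamma_k$ and the statistics (2.2), and minimize (2.3).

**Step 2.** Threshold at $\lambda_1$ and repeat Step 1 with the selected covariates.

**Step 3.** If $q=o(n)$, solve the convex problems (2.4) and threshold at $\lambda_2$.

**Step 4.** In that case, finish with the update (2.5).

One may take $\lambda_1=c_n\sqrt{\ell/N}$ and $\lambda_2=c_n\rho_n$, where $c_n\to\infty$ slowly. The constants $K_0$ and $L_1$ depend only on $(L,\bar s,q_0,r)$, which we treat as known. No starting value is needed.

Since $|\Theta_n|\le\{C(p+d)\sqrt N\}^{\bar s}$, the search takes time polynomial in $n,p,d,q$. The degree grows with $\bar s$, so the procedure is meant to establish what is statistically attainable. We report no numerical study.

## 4 Lower bounds

The lower bounds already hold with Gaussian errors and $d=q_0=0$. Let $\mathcal P_{p,q}$ be the class of such models that satisfy (C1)–(C5), with $q\ge2$ and $L$ sufficiently large. The infima below are over all estimators.

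**Theorem 4.** *There is a constant $c>0$ such that the following statements hold.*

(i) *For large $n$,*
$$\inf_{\hat\beta}\sup_{\mathcal P_{2,q}}P\{\|\hat\beta-\beta_0\|\ge c\min(1,N^{-1/2})\}\ge1/4.$$

(ii) *Let $p\ge5$ and let $n$ be large. Every selection rule misidentifies $\operatorname{supp}(\beta_0)$ with probability at least $1/4$ in some model of $\mathcal P_{p,q}$ whose nonzero index coefficients are all at least $c\min\{1,\sqrt{\log p/N}\}$.*

(iii) *If $\limsup q/n>0$, no estimator has the normal limit of Theorem 3 along all sequences in $\mathcal P_{2,q}$ that satisfy (C6) and $\phi_0\to1/2$.*

(iv) *Suppose that $\Gamma$ in (2.1) is allowed to be a smooth function of $T$ and that $q/n^{3/2}\to\infty$. Then, with $p=2$, every test between $\phi_0=0$ and $\phi_0=1/2$ has maximal error probability at least $1/2-o(1)$.*

Thus Theorems 2(i) and 3 are sharp for the index, and Theorem 1 is false without the constancy of $\Gamma$. We do not claim that the level $\lambda_2$ for individual functions is optimal.

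## Appendix. Proof of theorems

The numbers $L,\bar s,q_0,r$ and the law of $\varepsilon$ are fixed. Everything else may depend on $n$. The letters $C,c$ denote positive constants that depend only on the fixed quantities. Put $\xi=B-MA$.

**(C1)** $\alpha_0\in\Theta$, $\max_l|X_l|\le L$, and $T$ has a density bounded by $L$.

**(C2)** $g_0$ has $r\ge2$ continuous derivatives on $\mathcal U$, and $\sup_u\|g_0^{(j)}(u)\|\le L$ for $0\le j\le r$.

**(C3)** $E(\|A\|^4\mid X)\le L$ and $\max_hE(U_h^4\mid X)\le L$. Also $E(AA^\top\mid\beta(\phi)^\top X)\succeq I/L$ for all $\alpha\in\Theta$.

**(C4)** Condition (2.1) holds with $\|M\|_{\rm op}\le L$ and $I/L\preceq\Gamma\preceq LI$. Also $E\{(v^\top\xi)^4\mid H\}\le L\|v\|^4$ for all $v$.

**(C5)** For all $\alpha\in\Theta$ and all measurable $g$,
$$E\{(\theta_0-\theta)^\top U+g_0(T)^\top Z-g(\beta(\phi)^\top X)^\top Z\}^2\ge\|\alpha-\alpha_0\|^2/L.$$

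**(C6)** The functions $E(WA^{*\top}\mid T=u)$, $E(A^*A^{*\top}\mid T=u)$ and, if $B$ is nonempty, $E(X^*\mid T=u)$ are $L$-Lipschitz on the support of $T$. The vector $\phi_0^*$ converges, and $\Sigma_n$ converges to a positive definite $\Sigma$.

**Remark 2.** Condition (C5) is global identifiability. It and the uniform conditional bounds in (C3) are not among the conditions of Han, Xue and Xie (2024), whose result concerns a local minimizer in fixed dimension. On the other hand, we need no lower bound on the density of $T$, and two moments of $\varepsilon$ instead of six. Condition (C6) corresponds to their (C7).

We use symmetrization and contraction in the following form (Ledoux and Talagrand, 1991). If $\chi$ is $L_0$-Lipschitz with $\chi(0)=0$, and $\varsigma_i$ are independent random signs, then
$$E\sup_f|\langle\chi(f),1\rangle_D-E\chi(f)|\le4L_0\,E\sup_f|\langle\varsigma,f\rangle_D|.\tag{A.1}$$
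Write $\|f\|_{2,2}^2=\sum_{j\le2}\int_{\mathcal U}\|f^{(j)}\|^2$.

**Lemma 1.** *Let $f$ map $\mathcal U$ into a Euclidean space. The constants below do not depend on its dimension.*

(i) *Suppose $f$ has $k\ge2$ continuous derivatives, and $\sup\|f^{(j)}\|\le C$ for $j\le k$. Then some spline $f^\sharp$ of degree $k+1$ on $K$ equal intervals satisfies $\sup\|(f-f^\sharp)^{(j)}\|\le CK^{j-k}$ for $j=0,1,2$.*

(ii) *If $\|f\|_{2,2}\le C$, then $f$ and $\dot f$ are bounded, $\|\dot f(u)-\dot f(u')\|\le C|u-u'|^{1/2}$, and*
$$E\|\dot f(T)\|\le C\{E\|f(T)\|\}^{1/6}.$$

**Proof.** For scalar functions, (i) holds with a linear quasi-interpolation operator (Schumaker, 1981, Chapter 6). Apply this operator componentwise and use the scalar bound for $v^\top f$, for each unit vector $v$.

The first assertions of (ii) follow from the Cauchy–Schwarz inequality. For the last, take $\eta\in(0,1]$ and divide $\mathcal U$ into $O(1/\eta)$ intervals of length at most $\eta$. For $u,u'$ in one interval $V$,
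$$\|\dot f(u)\|\,|u-u'|\le\|f(u)\|+\|f(u')\|+C\eta^{3/2}.$$
The density bound gives $E(|u-T|\mid T\in V)\ge P(T\in V)/(4L)$. On intervals of probability at least $\eta^{5/4}$, average the display over $u'$ and then over $u$. The other intervals have total probability $O(\eta^{1/4})$. Hence
$$E\|\dot f(T)\|\le C\eta^{-5/4}E\|f(T)\|+C\eta^{1/4}.$$
Optimizing over $\eta$ proves the claim. ∎

**Lemma 2.** *Let $t=\beta(\phi)^\top X$ for some $\alpha\in\Theta$. Suppose there are $\mathcal M$ cells, and let $\mathcal C$ be the cell containing $t$. For a function $F$ of $H$, put*
$$F^\circ=F-\pi^\top A,\qquad \pi=E(AA^\top\mid\mathcal C)^{-1}E(AF\mid\mathcal C).$$
*If $E(F^4+F'^4\mid X)\le C$, then*
$$E\|Q_AF-F^\circ\|_D^2+E\big|\langle Q_AF,F'\rangle_D-E(F^\circ F'^\circ)\big|\le C\sqrt{\mathcal M/|D|}.$$
*The same holds for $Q_1$, with $F^\circ$ replaced by $F^\bullet=F-E(F\mid\mathcal C)$.*

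**Proof.** By (C3), $\pi$ is bounded and $E(F^{\circ4}\mid\mathcal C)\le C$. Also $Q_AF=Q_AF^\circ$.

Condition on the cell labels and take a cell with $k\ge1$ observations. By Chebyshev's inequality, $\sum A_iA_i^\top\succeq kI/(2L)$ except with probability $C/k$. On this event, the squared length of the projection of $(F_i^\circ)$ on $A$ is at most $Ck^{-1}\|\sum A_iF_i^\circ\|^2$, which has mean at most $C$. On the complement it is at most $\sum F_i^{\circ2}$, which contributes at most $C\sqrt k$ to the mean by the Cauchy–Schwarz inequality.

Summing over cells gives $E\|(I-Q_A)F^\circ\|_D^2\le C\sqrt{\mathcal M/|D|}$. The second bound follows from
$$\langle Q_AF,F'\rangle_D=\langle F^\circ,F'^\circ\rangle_D-\langle(I-Q_A)F^\circ,(I-Q_A)F'^\circ\rangle_D .$$
For $Q_1$, take $A=1$. ∎

### Proof of Theorem 1

Put $a=g_A+M^\top g_B$, $\mu=\Gamma g_B$ and $e=g_B(T)^\top\xi+\varepsilon$. Then
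$$Y=\theta_0^\top U+a(T)^\top A+e,\qquad E(e\mid H)=0,\qquad E(e^2\mid H)\le C.$$
For $R=Y-\theta^\top U$ with $\alpha\in\Theta$, including $R=Y$, and for any fixed $v$, conditions (C2)–(C4) give
$$E(R\xi\mid H)=\mu(T),\qquad E(R\,v^\top\xi)^2\le C\|v\|^2,\qquad E\|Pv^\top\xi\|_D^2\le C\|v\|^2/|D|.\tag{A.2}$$
The last bound holds because $P$ depends only on the $A_i$ and has rank at most $q_0$.

Let $\kappa=\sqrt{G/N}$. Rounding $\alpha_0$ toward zero gives $\bar\alpha\in\Theta_n$ with $\|\bar\alpha-\alpha_0\|\le\sqrt{\bar s/N}\le\kappa$. Put $\bar t=\beta(\bar\phi)^\top X$, and note that
$$m^{-1/2}\le\sqrt{n/N}\,m^{-1/2}\le C\kappa.$$

**Step 1: the instruments.** Let $\gamma_k=E\{b_k(T)\mu(T)\}$. We show that, for large $\Lambda$, the following bounds hold with probability arbitrarily close to one, simultaneously for all $k$, all $u$ and all $\phi$ on the grid:
$$\|\hat\gamma_k(\phi)\|\le\Lambda\sqrt{n/N},\qquad|\hat\gamma_k(\phi)^\top\dot\mu(u)|\le\Lambda,\qquad|\{\hat\gamma_k(\bar\phi)-\gamma_k\}^\top\dot\mu(u)|\le\Lambda N^{-1/2}.\tag{A.3}$$
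Since $0\le b_k\le1$,
$$\max_{k,\phi}\|\hat\gamma_k(\phi)\|\le\sup_{\|v\|=1}\langle|Yv^\top\xi|,1\rangle_{D_0}+\|Y\|_{D_0}\|P\xi\|_{D_0}.$$
By (A.1) and (A.2), the right side has mean at most $C(1+\sqrt{q/n})\le C\sqrt{n/N}$.

For fixed $v$, we have $\max_{k,\phi}|\hat\gamma_k(\phi)^\top v|\le\|Y\|_{D_0}\|v^\top\xi\|_{D_0}$, which has mean at most $C\|v\|$. Also, (A.2) and $|\bar t-T|\le CN^{-1/2}$ give
$$E|\{\hat\gamma_k(\bar\phi)-\gamma_k\}^\top v|\le CK_0\|v\|N^{-1/2}.$$
To pass to the supremum over $u$, use
$$\sup_u|y^\top\dot\mu(u)|\le|y^\top\dot\mu(0)|+\int_{\mathcal U}|y^\top\ddot\mu(u)|\,du .$$
Markov's inequality now gives (A.3).

From here on we condition on a subsample $D_0$ that satisfies (A.3). Constants $C',c'$ may depend on $K_0$ and $\Lambda$, whereas $C$ does not. We omit the subscript $D_j$.

**Step 2: expansion of the statistics.** For the tested point $\alpha$, put
$$F_\alpha=(\theta_0-\theta)^\top U+\{a(T)-a(t)\}^\top A,\qquad f_\alpha=\mu(T)-\mu(t).$$
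Let $\zeta$ be a function of $H$ with $E\zeta^2\le C'$, and let $z$ be a function of $X$ with $|z|\le C'$. We claim that
$$\begin{aligned}E|\langle Q_A\zeta,R\rangle-\langle Q_A\zeta,F_\alpha\rangle|&\le C'm^{-1/2},\\
E|\langle(Q_1z)v^\top\hat\xi,R\rangle-\langle Q_1z,v^\top f_\alpha\rangle|&\le C'\|v\|m^{-1/2}.\end{aligned}\tag{A.4}$$

For the first bound, write $R-F_\alpha=a(t)^\top A+e$. The operator $Q_A$ removes coefficients that are constant on cells, so $\|Q_A\{a(t)^\top A\}\|\le Cm^{-1/2}\|A\|$. Given the $H_i$, the term $\langle Q_A\zeta,e\rangle$ is centered with variance at most $C\|\zeta\|^2/m$.

For the second bound, note that $|Q_1z|\le2C'$. By (A.2), we may replace $\hat\xi$ by $\xi$, and then $R\,v^\top\xi$ by its conditional mean $v^\top\mu(T)$, each at a cost of $C'\|v\|m^{-1/2}$. Finally, $\|Q_1v^\top\mu(t)\|\le C\|v\|m^{-1/2}$. This proves (A.4).

For $v=\hat\gamma_k(\phi')$, both errors in (A.4) are at most $C'\kappa$. When the tested point is $\bar\alpha$, we have $EF_{\bar\alpha}^2\le C/N$, and the second bound in (A.3) gives $|\hat\gamma_k(\phi')^\top f_{\bar\alpha}|\le C'N^{-1/2}$. Therefore
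$$ES_j(\bar\alpha,\alpha)\le C'\kappa\qquad\text{for every }\alpha\in\Theta_n\setminus\{\bar\alpha\}.\tag{A.5}$$

**Step 3: evidence against a distant point.** Let $\delta=\|\alpha-\bar\alpha\|=x\kappa$ with $x\ge2$. Then $\delta/2\le\|\alpha-\alpha_0\|\le2\delta$. Since $\delta\le C$, we also have $m^{-1/2}\le C\kappa\le C/x$.

Put $F=F_\alpha/\delta$ and $f=f_\alpha/\delta$, so that $E(F^4\mid X)\le C$ and $\|f\|\le C$. Let $\pi$ be the cellwise coefficient of $F$ from Lemma 2. In (C5), choose $g$ such that
$$g(t)^\top Z=\{a(t)+\delta\pi\}^\top A+\{g_B(t)+\delta\Gamma^{-1}E(f\mid\mathcal C)\}^\top\xi .$$
The expression squared in (C5) becomes $\delta\{F^\circ+(\Gamma^{-1}f^\bullet)^\top\xi\}$. Hence
$$EF^{\circ2}+E\|f^\bullet\|^2\ge1/(4L^2).\tag{A.6}$$

We now build a combination of the statistics (2.2) that approximates the left side. Let $a^\sharp$ be the cubic spline approximation of $a$ from Lemma 1(i), and put
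$$\zeta=\big[(\bar\theta-\theta)^\top U+\{a^\sharp(\bar t)-a^\sharp(t)\}^\top A\big]/\delta .$$
Since $\sup\|\dot a^\sharp-\dot a\|\le C/K_0$ and $\|\bar\alpha-\alpha_0\|\le\delta/x$,
$$E(\zeta-F)^2\le C(K_0^{-1}+x^{-1})^2.\tag{A.7}$$

Next, let $\mu^\sharp$ minimize $E\|\mu(T)-s(T)\|^2+K_0^{-4}\|s\|_{2,2}^2$ over vector-valued splines $s$ in the basis $b_k$. The normal equations give
$$\mu^\sharp=\sum_{k,k'}c_{kk'}b_k\gamma_{k'}.$$
Here $|c_{kk'}|\le C'$, because the Sobolev Gram matrix of the $b_k$ is fixed and positive definite.

Put $\Delta=\mu^\sharp-\mu$. Comparison with the spline of Lemma 1(i) gives $\|\Delta\|_{2,2}\le C$ and $E\|\Delta(T)\|\le CK_0^{-2}$. Lemma 1(ii) then gives $E\|\dot\Delta(T)\|\le CK_0^{-1/3}$. For $\omega=\{\mu^\sharp(\bar t)-\mu^\sharp(t)\}/\delta$ we have
$$\omega-f=\{\Delta(T)-\Delta(t)\}/\delta+O(1/x).$$
If $\delta\le1/K_0$, the first term on the right has norm at most $C\|\dot\Delta(T)\|+CK_0^{-1/2}$. If $\delta>1/K_0$, its expected norm after centering within cells is at most $C(K_0^{-2}+m^{-1/2})/\delta$. In both cases
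$$E\|\omega^\bullet-f^\bullet\|\le C(K_0^{-1/3}+x^{-1}).\tag{A.8}$$
By (A.6)–(A.8), we can fix $K_0$ such that, for all sufficiently large $x$,
$$\nu:=E(\zeta^\circ F^\circ)+E(\omega^{\bullet\top}f^\bullet)\ge1/(8L^2).$$

Take $\alpha'=\bar\alpha$ in (2.2) and consider
$$\mathcal T=\langle Q_A\zeta,R\rangle+\sum_{k,k'}c_{kk'}\langle(Q_1z_k)\hat\gamma_{k'}(\bar\phi)^\top\hat\xi,R\rangle .$$
Its coefficients are bounded, so $|\mathcal T|\le C'S_j(\alpha,\bar\alpha)$. Apply (A.4), replace $\hat\gamma_{k'}(\bar\phi)^\top f$ by $\gamma_{k'}^\top f$ using the third bound in (A.3), and then apply Lemma 2. This yields
$$E|\mathcal T/\delta-\nu|\le C'(\kappa/\delta+N^{-1/2}+m^{-1/4})\le C'x^{-1/2}.$$
Thus $S_j(\alpha,\bar\alpha)>c'\delta$ except with probability $C'x^{-1/2}$. By (A.5), $S_j(\bar\alpha,\alpha)<c'\delta$ except with probability $C'/x$. Consequently
$$P\{S_j(\alpha,\bar\alpha)\le S_j(\bar\alpha,\alpha)\}\le C'x^{-1/2}.\tag{A.9}$$

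**Step 4: the majority vote.** The subsamples $D_j$ are independent. The event in (A.9) therefore occurs for a majority of $j$ with probability at most $2^G(C'x^{-1/2})^{G/2}$.

Because $G\ge\max(\ell,8\bar s)$, the shell $x\kappa<\|\alpha-\bar\alpha\|\le2x\kappa$ contains at most
$$(p+d)^{\bar s}(5x\sqrt G)^{\bar s}\le C^Gx^{G/8}$$
grid points. Summing over $x=2^ix_0$ bounds the total failure probability by $\sum_{i\ge0}\{C'/(2^ix_0)\}^{G/8}$. This is arbitrarily small for large $x_0$, uniformly in $G\ge8$.

Outside the failure event, $\bar\alpha$ defeats every point farther than $x_0\kappa$ from it and is defeated by none of them. The criterion (2.3) is then at most $x_0\kappa$ at $\bar\alpha$ and exceeds $x_0\kappa$ at all those points. Hence $\|\tilde\alpha-\bar\alpha\|\le x_0\kappa$. Since $G\asymp\ell$ and $\beta(\cdot)$ is Lipschitz on $\Theta$, the theorem follows. ∎

### Proof of Theorem 2

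(i) By Theorem 1, $\|\tilde\alpha-\alpha_0\|<\lambda_1$ with probability tending to one. On this event $\hat{\mathcal S}$ is the true support, and $\check\alpha$ equals the estimator computed in the true submodel. That submodel inherits (C1)–(C5) and has bounded $\ell$. Theorem 1 applied to it gives the rate $N^{-1/2}$.

(ii) Now $N\sim n$. A ball of radius $O(n^{-1/2})$ around $\alpha_0$ contains a bounded number of grid points of the true submodel. By a union bound, we may therefore replace $\check\alpha$ by a deterministic sequence $\alpha$ of such points with $\|\alpha-\alpha_0\|=O(n^{-1/2})$. We make this reduction here, in (iii), and in the proof of Theorem 3. Put $t=\beta(\phi)^\top X$.

For large $L_1$, Lemma 1(i) provides $g^\sharp\in\mathcal G$ with $\sup\|g^\sharp-g_0\|\le C\rho_n$. Thus
$$Y-\theta^\top U=g^\sharp(t)^\top Z+\varepsilon+\varrho,\qquad E\varrho^2=O(\rho_n^2).$$
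The class $\mathcal F=\{(g-g^\sharp)(t)^\top Z:g\in\mathcal G\}$ is convex and contains zero. It lies in a linear space of dimension at most $CKq\le Cn\rho_n^2$.

By (C3) and (C4),
$$E\{(v^\top Z)^2\mid t\}\ge c\|v\|^2,\qquad E\{(v^\top Z)^4\mid t\}\le C\|v\|^4.\tag{A.10}$$
As $\mathcal G$ is bounded, there is a constant $C_1$ with $Ef^4\le C_1Ef^2$ on $\mathcal F$. For $\chi(y)=\min(y^2,2C_1)$, it follows that $E\chi(f)\ge Ef^2/2$.

Expand $f$ in an orthonormal basis and use (A.1). Over $\{f\in\mathcal F:Ef^2\le x^2\rho_n^2\}$, the suprema of $|\langle\chi(f),1\rangle_D-E\chi(f)|$ and $|\langle\varepsilon,f\rangle_D|$ then have means at most $Cx\rho_n^2$. Hence, when $Ef^2=x^2\rho_n^2$ and $x\ge1$, the excess of the squared criterion (2.4) over its value at $g^\sharp$ satisfies
$$\|f\|_D^2-2\langle\varepsilon+\varrho,f\rangle_D\ge\tfrac12\|f\|_D^2-2\|\varrho\|_D^2-2\langle\varepsilon,f\rangle_D\ge\{x^2/4-xO_p(1)\}\rho_n^2$$
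uniformly in $f$. For large $x$ this is positive with probability close to one. By convexity, the minimizer has $Ef^2=O_p(\rho_n^2)$. Now (A.10), the derivative bound in $\mathcal G$ and $|t-T|=O(n^{-1/2})$ give (ii).

(iii) Conditioning on $D^1$ and using Markov's inequality gives $\|\hat g^{(1)}(t)-g_0(T)\|_{D^2}=O_p(\rho_n)$. For each $k$ with $\|g_{0k}\|_T>0$,
$$E\big(\|g_{0k}(T)\|_{D^2}-\|g_{0k}\|_T\big)^2\le\frac{Eg_{0k}(T)^4}{|D^2|\,\|g_{0k}\|_T^2}\le\frac Cn .$$
The sum over $k$ is at most $Cq/n\le C\rho_n^2$. Therefore
$$\max_k\big|\,\|\hat g_k^{(1)}(t)\|_{D^2}-\|g_{0k}\|_T\big|=O_p(\rho_n)=o_p(\lambda_2),$$
which proves (iii). ∎

### Proof of Theorem 3

By Theorem 2, we may take $X=X^*$, $U=U^*$ and $A=A^*$. Condition (C4) persists because the deleted columns of $M$ vanish. As above, $\alpha$ is deterministic.

We work on one half $D$ and take expectations conditionally on the other half. Put
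$$\Delta=g_0-\hat g,\qquad\hat a=\hat g_A+M^\top\hat g_B,\qquad\Delta_a=a-\hat a,\qquad\tau^2=\|\Delta\|_T^2+\|\dot\Delta\|_T^2 .$$
The function $\Delta$ and its first two derivatives are bounded. Theorem 2(ii) and Lemma 1(ii) give $\tau=O_p(\rho_n^{1/12})$. Since $q/n\to0$,
$$\sqrt n\,h_n\to\infty,\qquad\sqrt n\,h_n(\tau+h_n)=o_p(1).\tag{A.11}$$

**Step 1: the form of $\psi_0$.** Let $\mathbf x_0$ be $\mathbf x$ evaluated at $\phi_0$, and put
$$W_A=\mathbf u+\dot a(T)^\top A\,\mathbf x_0,\qquad\Pi(T)=E(W_AA^\top\mid T)E(AA^\top\mid T)^{-1},$$
$$W^\perp=W_A-\Pi(T)A,\qquad\mathbf x^\perp=\mathbf x_0-E(\mathbf x_0\mid T).$$
Then $W=W_A+\dot g_B(T)^\top\xi\,\mathbf x_0$. In particular $E(W_AA^\top\mid T)=E(WA^\top\mid T)$, so $\Pi$ is bounded and Lipschitz by (C6). We extend it to $\mathcal U$ with these properties. Moreover,
$$\psi_0=W^\perp+\dot g_B(T)^\top\xi\,\mathbf x^\perp.\tag{A.12}$$
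Indeed, by (2.1) the right side is orthogonal to $Z$ given $T$. Its difference from $W$ is linear in $Z^*$, with coefficients that depend only on $T$.

**Step 2: $\|\psi-\psi_0\|_D=o_p(1)$.** Let $w=\dot{\hat g}_B(t)^\top\xi$. Given the $H_i$, the difference
$$w_i-\hat w_i=\sum_jP_{ij}\,\dot{\hat g}_B(t_i)^\top\xi_j$$
has second moment at most $CP_{ii}$. Hence $\psi=\psi_1+\psi_2+\psi_3$, where
$$\psi_1=Q_A\{\mathbf u+\dot{\hat a}(t)^\top A\,\mathbf x\},\qquad\psi_2=w\,Q_1\mathbf x,\qquad\|\psi_3\|_D=O_p(n^{-1/2}).$$
The vector in braces is within $O(\tau+n^{-1/2})$ of $W_A$ in $L^2$. Since $Q_A$ is a contraction, Lemma 2 gives $\|\psi_1-W_A^\circ\|_D=o_p(1)$.

Next write $W_A^\circ-W^\perp=\{\Pi(T)A\}^\circ-\pi^\top A$, where $\pi$ is the bounded cellwise coefficient of $W^\perp$. The first term has $L^2$ norm $O(h_n)$. Since $E(AW^{\perp\top}\mid T)=0$, summing over cells $V$ gives
$$E\|\pi\|\le C\sum_V\big\|E[AW^{\perp\top}(1_{t\in V}-1_{T\in V})]\big\|\le C\,P(t\text{ and }T\text{ lie in different cells}).$$
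By (C1), this probability is $O(n^{-1/2}/h_n)=o(1)$. Hence $\|\psi_1-W^\perp\|_D=o_p(1)$.

If $B$ is nonempty, the same argument with $A=1$ gives $\|Q_1\mathbf x-\mathbf x^\perp\|_D=o_p(1)$. Also $Q_1\mathbf x$ is bounded, $\|w-\dot g_B(T)^\top\xi\|_D=o_p(1)$, and $E[\{\dot g_B(T)^\top\xi\}^2\mid H]\le C$. Together with (A.12), these facts prove the claim.

We have $E\|\psi_0\|^4+E\|W\|^4\le C$ and $E\psi_0W^\top=\Sigma_n$. Thus $\hat\Sigma$ and $\langle\psi,W^\top\rangle_D$ both converge in probability to $\Sigma$.

**Step 3: $\langle\psi,\Delta(t)^\top Z\rangle_D=o_p(n^{-1/2})$.** The contribution of $\psi_3$ is negligible because $\|\Delta(t)^\top Z\|_D=o_p(1)$. Since $\Delta(t)^\top Z=\Delta_a(t)^\top A+\Delta_B(t)^\top\xi$, the rest has conditional mean, given the $H_i$,
$$\langle\psi_1,\Delta_a(t)^\top A\rangle_D+\langle Q_1\mathbf x,\omega(t)\rangle_D,\qquad\omega=\dot{\hat g}_B^\top\Gamma\Delta_B.\tag{A.13}$$
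Its summands are conditionally independent. By (C4), the conditional variance of each coordinate is at most
$$\frac C{n^2}\sum_{i\in D}(1+\|A_i\|^2+\|\psi_{1i}\|^2)\|\Delta(t_i)\|^2 .$$
This is $o_p(1/n)$, because $\Delta$ is bounded, $E\|\Delta(t)\|^2=o_p(1)$, $\|\psi_1-W^\perp\|_D=o_p(1)$ and $E(\|A\|^2+\|W^\perp\|^2\mid X)\le C$.

It remains to bound (A.13). On the cell containing $t_i$, the derivatives of $\Delta_a$ and $\omega$ are bounded by $C\{\|\Delta(T_i)\|+\|\dot\Delta(T_i)\|+h_n\}$. The operators $Q_A$ and $Q_1$ remove the values of these functions at the cell centers. Therefore
$$\|Q_A\{\Delta_a(t)^\top A\}\|_D+\|Q_1\omega(t)\|_D=O_p\{h_n(\tau+h_n)\}.$$
As $Q_A$ and $Q_1$ are orthogonal projections, (A.11) and the Cauchy–Schwarz inequality show that (A.13) is $o_p(n^{-1/2})$.

**Step 4: conclusion.** Taylor's formula gives
$$Y-\theta^\top U-\hat g(t)^\top Z=\varepsilon+W^\top(\alpha_0-\alpha)+\Delta(t)^\top Z+\varrho,\qquad E\varrho^2=O(n^{-2}).$$
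The errors in $D$ are independent of $\psi-\psi_0$, so Step 2 gives $\langle\psi-\psi_0,\varepsilon\rangle_D=o_p(n^{-1/2})$. Adding the two halves in (2.5), we obtain
$$\sqrt n(\hat\alpha-\alpha_0)=\Sigma^{-1}n^{-1/2}\sum_{i=1}^n\psi_{0i}\varepsilon_i+o_p(1).$$
The variables $\|\psi_0\|^2\varepsilon^2$ are uniformly integrable, so Lindeberg's theorem applies. The delta method completes the proof. ∎

### Proof of Theorem 4

For (i)–(iii), let $B\sim N(0,I_q)$, $\varepsilon\sim N(0,1)$ and $X$ be independent, and take
$$g_0(u)=v_1\cos u+v_2\sin u .$$
In (ii), $X$ is uniform on $[-1,1]^p$. Otherwise it is uniform on the unit disk. We use only vectors $\phi_0$ with at most one nonzero entry and $\|\phi_0\|\le3/4$. Call $(v_1,v_2)$ *admissible* if its Gram matrix is within $\min(1/2,q^{-1/4})$ of $I_2$ in operator norm.

For admissible pairs and large $L$, conditions (C1)–(C4) are immediate. To check (C5), note that $|T|\le\sqrt2<\pi/2$, so $g_0$ is bi-Lipschitz on the range of $T$. Taking two copies of $T$ that are conditionally independent given $t=\beta(\phi)^\top X$ shows that the left side of (C5) is at least $cE\operatorname{Var}(T\mid t)$.

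Write $T=t\cos\vartheta+t^\perp\sin\vartheta$, where $\vartheta$ is the angle between $\beta(\phi)$ and $\beta_0$. The pair $(t,t^\perp)$ is an orthonormal projection of at most $\bar s+2$ coordinates of $X$. It has bounded support and bounded density, so $E\operatorname{Var}(t^\perp\mid t)\ge c$. Since $\vartheta\le5\pi/6$, we have $\sin\vartheta\ge c\|\phi-\phi_0\|$. These constants do not depend on $L$, and (C5) follows.

Under the *Gaussian prior*, $v_1$ and $v_2$ are independent $N(0,I_q/q)$ vectors. They are admissible with probability tending to one as $q\to\infty$. Given the covariates, the response vector is then $N(0,\Xi_\phi)$, where
$$\Xi_\phi=I+\Omega\Omega^\top,\qquad\Omega_{i\cdot}=q^{-1/2}(B_i^\top\cos t_i,\ B_i^\top\sin t_i),\qquad(\Omega\Omega^\top)_{ij}=\cos(t_i-t_j)\frac{B_i^\top B_j}q .$$

**Parts (i) and (ii).** If $q\le n$, fix orthonormal $v_1,v_2$. The Kullback–Leibler divergence between the laws at $\phi$ and $\phi'$ is at most $Cn\|\phi-\phi'\|^2$.

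If $q>n$, use the Gaussian prior. The diagonal of $\Xi_\phi$ does not depend on $\phi$, and $\Xi_\phi\succeq I$. Hence the symmetrized divergence is
$$\tfrac12E\operatorname{tr}\{\Xi_\phi^{-1}(\Xi_\phi-\Xi_{\phi'})\Xi_{\phi'}^{-1}(\Xi_\phi-\Xi_{\phi'})\}\le\tfrac12E\|\Xi_\phi-\Xi_{\phi'}\|_F^2\le C\frac{n^2}q\|\phi-\phi'\|^2 .$$
In both cases the divergence is at most $CN\|\phi-\phi'\|^2$.

For (i), compare $\phi=1/2$ with $\phi'=1/2+2c\min(1,N^{-1/2})$. For small $c$, Pinsker's inequality shows that every test has average error at least $1/3$.

For (ii), compare the $p-1$ vectors $\phi=\eta e_l$, where $e_l$ are the coordinate vectors and $\eta=c\min\{1,\sqrt{\log p/N}\}$. By Fano's inequality, the average error is at least
$$1-\frac{CN\eta^2+\log2}{\log(p-1)}\ge\frac13$$
for small $c$. In both parts, discarding the inadmissible pairs costs $o(1)$.

**Part (iii).** Pass to a subsequence on which $q/n$ is bounded below. Constants may now depend on this bound.

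On the disk, $\dot t=J_\phi^\top X$ satisfies $E(\dot t\mid t)=0$ and $E\dot t^2=1/\{4(1-\phi^2)\}$. Also $E(X\mid T)=\beta_0T$. Thus (C6) holds with $\Sigma=1/3$ along every admissible sequence with $\phi_0\to1/2$.

Suppose that $\sqrt n(\hat\phi-\phi_0)\to N(0,3)$ along all these sequences. Fix $x>0$ and project $\hat\phi$ onto $V_n=[1/2-x/\sqrt n,\,1/2+x/\sqrt n]$. For $\phi_0\in V_n$, the projection reduces the loss $n(\hat\phi-\phi_0)^2$ and bounds it by $4x^2$. Under the Gaussian prior and any prior on $V_n$, the Bayes risk is therefore at most $3+o(1)$.

We now bound the Fisher information of $N(0,\Xi)$, where $\Xi=\Xi_\phi$. It equals
$$\mathcal I=\operatorname{tr}(\dot\Omega^\top\Xi^{-1}\dot\Omega\;\Omega^\top\Xi^{-1}\Omega)+\operatorname{tr}\{(\Omega^\top\Xi^{-1}\dot\Omega)^2\}.$$
We have $\Omega^\top\Xi^{-1}\Omega\preceq I$. The second trace is at most
$$\|\Omega^\top\Xi^{-1}\dot\Omega\|_F^2=\operatorname{tr}\{\dot\Omega^\top(\Xi^{-1}-\Xi^{-2})\dot\Omega\}.$$
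Hence
$$\mathcal I\le\|\dot\Omega\|_F^2-\|(I-\Xi^{-1})\dot\Omega\|_F^2,\qquad E\|\dot\Omega\|_F^2=nE\dot t^2 .$$
The Frobenius inner product of $(I-\Xi^{-1})\dot\Omega$ and $\Xi\dot\Omega$ is
$$\operatorname{tr}(\Omega\Omega^\top\dot\Omega\dot\Omega^\top)=\sum_{i,j}\dot t_i\dot t_j\cos^2(t_i-t_j)(B_i^\top B_j/q)^2 .$$
The off-diagonal terms have mean zero, so the sum has mean at least $nE\dot t^2$.

The $n\times q$ Gaussian design matrix $\mathbf B$ satisfies $E\|\mathbf B\|_{\rm op}^8\le C(n+q)^4$, and $\|\Xi\|_{\rm op}\le1+2\|\mathbf B\|_{\rm op}^2/q$. Thus $E\|\Xi\dot\Omega\|_F^2\le Cn$. The Cauchy–Schwarz inequality now gives $E\|(I-\Xi^{-1})\dot\Omega\|_F^2\ge c_1n$ for some $c_1\in(0,1/3)$. Therefore $E\mathcal I\le n\{1/3-c_1+o(1)\}$ uniformly on $V_n$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the average Fisher information and the information of the prior. The squared-cosine prior on $V_n$ has information $n\pi^2/x^2$. The Bayes risk is therefore at least
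$$\{1/3-c_1+\pi^2/x^2+o(1)\}^{-1}.$$
For large $x$ the limit exceeds $3$, a contradiction.

**Part (iv).** Let $q'=\lfloor q/2\rfloor$ and $w_{1,2}(u)=\tfrac12\pm\tfrac14\sin u$. Let $X$ be uniform on the disk, and let $Y\sim N(0,1)$ be independent of $X$. For unit vectors $v_1,v_2\in\mathbb R^{q'}$, generate independently given $(X,Y)$
$$B^{(j)}=(Y+\zeta_j)v_j+N(0,I_{q'}),\qquad\zeta_j\sim N\big(0,\,w_j(T)^{-1}-1\big),\qquad j=1,2 .$$
These two blocks form $B$. If $q$ is odd, add one independent standard normal coordinate.

Since $w_1+w_2=1$, the conditional law of $Y$ given $(X,B)$ is normal with mean $\frac12\sum_jw_j(T)v_j^\top B^{(j)}$ and variance $1/2$. Thus (1.1) holds. The conditional covariance of $B$ is a smooth function of $T$ with eigenvalues in $[1,6]$. All other parts of (C1)–(C5) hold as before.

Draw $v_1,v_2$ independently and uniformly from $\{\pm q'^{-1/2}\}^{q'}$. We show that the law of the data is within $o(1)$, in total variation, of the law obtained by setting $\zeta_1=\zeta_2=0$. The latter does not depend on $\phi_0$, so this proves (iv).

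Condition on the $X_i$ and on the response vector $y$, where $\|y\|^2\le2n$. The two blocks are then independent, and it suffices to treat one. Condition its vector $\zeta\in\mathbb R^n$ on $\|\zeta\|^2\le4n$. Both restrictions have probability tending to one.

Given $\eta=y+\zeta$, the $q'$ columns of the block are independent. Relative to $z\sim N(0,I_n)$, each has density
$$\Psi_\eta(z)=e^{-\|\eta\|^2/(2q')}\cosh(\eta^\top z/\sqrt{q'})=1+\frac{(\eta^\top z)^2-\|\eta\|^2}{2q'}+O(n^2/q^2).$$
This expansion, and $1/\Psi_y=1+O(n/q)$, hold in every fixed $L^k$ norm. For an independent copy $\eta'=y+\zeta'$, it follows that
$$E_z\frac{\Psi_\eta\Psi_{\eta'}}{\Psi_y}=1+E_z\frac{(\Psi_\eta-\Psi_y)(\Psi_{\eta'}-\Psi_y)}{\Psi_y}=1+\frac{\operatorname{tr}\{(\eta\eta^\top-yy^\top)(\eta'\eta'^\top-yy^\top)\}}{2q'^2}+O\Big(\frac{n^3}{q^3}\Big).$$
Expanding the trace shows that it is at most $Cn(|\zeta^\top\zeta'|+|y^\top\zeta|)$. The $\chi^2$ divergence of the block from its law at $\zeta=0$ therefore satisfies
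$$1+\chi^2\le E\exp\Big\{\frac{Cn^{3/2}}q\cdot\frac{|\zeta^\top\zeta'|+|y^\top\zeta|}{\sqrt n}+\frac{Cn^3}{q^2}\Big\}.$$
The variable $(|\zeta^\top\zeta'|+|y^\top\zeta|)/\sqrt n$ has a uniformly bounded exponential moment, and $n^{3/2}/q\to0$. Hence $\chi^2\to0$. ∎
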